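# On the Undecidability of Control Barrier Function Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal-decay control barrier functions (OD-CBFs) reduce the validity of a candidate barrier to a test on the boundary of its safe set. When a safety constraint fails this test, one must look for another function whose safe set lies inside the constraint and covers the intended initial states. This paper proves that no algorithm can decide whether such a function exists. The result holds for each smooth control-affine system with at least six states, fewer inputs than states, and a linearly controllable equilibrium. The inputs may range over a compact convex neighborhood of zero, or be unbounded if three coordinates are unactuated. The system and a suitable box of initial states are fixed, and only a polynomial constraint varies. Safety margins do not help: one cannot distinguish constraints that admit a polynomial barrier after tightening from constraints that defeat every locally Lipschitz controller after relaxation. This is so even though two barriers always suffice on our instances. It follows that the size and Lipschitz constant required of a safe controller admit no computable bound. Variants cover higher-order constraints and, for a narrower class of systems, persistent disturbances.

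## I. Introduction

Control barrier functions (CBFs) [1] certify that a set of states can be kept forward invariant, and they turn this certificate into a safety filter. Their definition involves a class-$\mathcal K^e$ function that the designer has to supply. The optimal-decay formulation [2] lets the filter scale this function online. Ong, Cohen, Molnar and Ames [3] showed that, with unbounded inputs, validity then depends only on the boundary states at which the relative degree vanishes. Checking a given barrier is thus a well-understood task.

Finding a barrier is a different matter. A constraint typically fails the boundary test because its relative degree is too high, because that degree vanishes at the wrong states, or because the inputs are bounded. High-order CBFs [4], rectified CBFs [5] and backstepping [6] replace the constraint by a better function under structural assumptions. Sum-of-squares methods [7], [8] search for one numerically. When these methods fail, the designer does not learn whether a barrier exists.

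There are good reasons to expect a complete procedure. Although exact reachability questions are often undecidable [9], that difficulty usually disappears once a margin is allowed [10]. Robustly safe autonomous systems admit barrier certificates [11], finite abstractions are robustly complete for controller synthesis [12], and the maximal control invariant set has convergent outer approximations [13]. On the other side, continuous feedback faces topological obstructions [14], and Brockett-type necessary conditions for safety and for CBFs are given in [15], [16]. One might hope that a search for barriers and a search for obstructions will eventually meet.

In this paper, we prove that they cannot. Fix any smooth control-affine system with $n\ge6$ states, $m<n$ inputs and a linearly controllable equilibrium. Suppose that the input set is a compact convex neighborhood of zero, or that it is $\mathbb R^m$ and three coordinates are unactuated. We show that the existence of an OD-CBF between a fixed initial box and a given polynomial constraint is undecidable, even with a margin. The class includes a chain of six integrators and every fully actuated mechanical system with at least three degrees of freedom, near an equilibrium with unsaturated input. In all our instances, each initial state is safe and two polynomial barriers cover the initial box. What cannot be decided is whether one barrier does. To our knowledge, this is the first undecidability result for CBF existence that survives perturbation of the constraint.

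The proof builds on several earlier ideas. Franek and Krčál [17] showed, for systems of equations, that topology can make robust problems undecidable. We use the word problem for groups, through a variant of the classical realization of 2-complexes in $\mathbb R^4$ [18], and we deduce noncomputable bounds in the manner of Nabutovsky [19]. The main control-theoretic step shows that bounded static feedback can collapse a box of states onto a surface and then bend this surface into an arbitrarily steep graph. It uses a weighted Gramian, in the spirit of [20].

## II. Preliminaries

We write $|\cdot|$ for the maximum norm and use it for all distances. Smooth means $C^\infty$. Rational polynomials and semialgebraic sets have coefficients in $\mathbb Q$. A box is a parallelotope with nonempty interior.

**OD-CBFs:** Consider the system
$$\dot x=f(x)+g(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U, \tag{1}$$
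with $f,g$ smooth. The set $\mathcal U$ is either $\mathbb R^m$ or a compact convex neighborhood of $0\in\mathbb R^m$. A constraint function $\psi$ and a $C^1$ function $h$ define the sets $\mathcal S=\{\psi\ge0\}$ and $\mathcal C=\{h\ge0\}$.

**Definition 1** *(Optimal-Decay CBF [3]):* The function $h$ is an **OD-CBF** if, for some $\alpha\in\mathcal K^e$ and all $x\in\mathcal C$,
$$\sup_{u\in\mathcal U,\ \omega\ge0}\ L_fh(x)+L_gh(x)u+\omega\alpha(h(x))>0.$$

The paper [3] takes $\mathcal U=\mathbb R^m$. For either kind of input set, the definition is equivalent to
$$h(x)=0\implies \exists u\in\mathcal U:\ L_fh(x)+L_gh(x)u>0. \tag{2}$$

**Problem 1** *(Synthesis):* Fix (1) and a compact set $\mathcal I$ of initial states. Given a rational polynomial $\psi$, decide whether there is an OD-CBF with $\mathcal C$ compact and $\mathcal I\subseteq\mathcal C\subseteq\mathcal S$.

**Safe Families:** The following notion lets us rule out many controllers at once.

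**Definition 2** *(Safe Family):* A **safe family** from $\mathcal I$ in $\mathcal S$ is a continuous map $x:\mathbb R_{\ge0}\times\mathcal I\to\mathcal S$ such that each $x(\cdot,x_0)$ solves (1) from $x_0$, for some locally integrable input with values in $\mathcal U$.

A controller that keeps $\mathcal I$ in $\mathcal S$ produces a safe family whenever its trajectories exist for all time and depend continuously on $x_0$. The controller may be time-varying or dynamic.

**Lemma 1.** *If $h$ is an OD-CBF and $\mathcal C$ is compact, there is a safe family from $\mathcal C$ in $\mathcal C$.*

*Proof.* Near each point of $\{h=0\}$, one constant input satisfies (2). Since $\mathcal U$ is convex, a partition of unity gives a smooth controller with $\dot h>0$ on $\{h=0\}$. Its flow is the required family. ∎

We will use the following approximation fact:

**(P)** If a smooth $\phi$ is negative outside a bounded open set $N$, then there are rational polynomials that are negative outside $N$ and arbitrarily $C^1$-close to $\phi$ on $\overline N$.

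To see this, let $\overline N$ lie in the Euclidean ball of radius $R\in\mathbb N$. Approximate $\phi$ on the ball of radius $3R$, and subtract $(x^\top x/4R^2)^j$ with $j$ large.

**Lemma 2.** *Let a smooth controller $k:\mathbb R^n\to\mathcal U$ make the origin asymptotically stable. Suppose that all trajectories from a compact set $\mathcal I$ converge to the origin inside an open set $\Omega\ni0$. Then some rational polynomial $h$ is an OD-CBF with $\mathcal C$ compact and $\mathcal I\subseteq\mathcal C\subset\Omega$. It is also a standard CBF, with $\alpha(s)=s$.*

*Proof.* These trajectories and the origin form a compact forward invariant set $P$. Choose a bounded open $N\supset P$ whose closure lies in $\Omega$ and in the basin of attraction. Choose a smooth $\ell\ge0$ that vanishes near $P$ and is positive on $\partial N$. On the basin, define
$$J(x_0)=\int_0^\infty e^t\ell(x(t,x_0))\,dt .$$
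Locally in $x_0$, the integrand vanishes after a fixed time, so $J$ is smooth. It vanishes on $P$ and satisfies $\dot J=-J-\ell$.

Let $2\epsilon=\min_{\partial N}J>0$ and $\phi=\epsilon-J$. Then $\phi=\epsilon$ on $P$, $\phi\le-\epsilon$ on $\partial N$, and $\dot\phi+\phi\ge\epsilon$. Modify $\phi$ outside $\overline N$ so that it is smooth on $\mathbb R^n$ and negative outside $N$. Then (P) gives $h$ with $\mathcal I\subseteq\mathcal C\subset N$ and $\dot h>-h$ on $\mathcal C$. ∎

**Decidability:** We rely on three classical results.

- First-order sentences about real polynomial inequalities with rational coefficients are decidable [21].
- A compact semialgebraic set is triangulable [22], and hence is a retract of a neighborhood.
- There is a finitely presented group $G=\langle a_1,\dots,a_\mu\mid r_1,\dots,r_\nu\rangle$ for which no algorithm decides whether a word $w$ equals $1$ (Novikov–Boone [23, Ch. 12]).

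We fix such a group $G$.

## III. Undecidability of OD-CBF Synthesis

We will place a gate in the path of a moving set of states. Each state can pass through the gate, but they can all pass in a continuous way only if a given word is trivial in $G$.

### A. Encoding the Word Problem

The gate is built from the following sets. A *section* of $\mathcal T\subset\mathbb R^2\times\mathbb R^3$ over a set $D$ is a continuous map $\sigma$ with $(y,\sigma(y))\in\mathcal T$ for all $y\in D$.

**Lemma 3.** *From a word $w$ one can compute a compact semialgebraic set $\mathcal T_w\subset[-7,7]^2\times[-1,1]^3$ and a rational $\delta_w\in(0,1/4]$ such that:*

*a) If $w=1$, then $\mathcal T_w$ has a section over $[-7,7]^2$.*

*b) For every $w$, it has a section over each of $D^\pm=\{|y|\le7,\ \pm y_2\ge-2\}$.*

*c) If a continuous map $(y,z):[-5,5]^2\to\mathbb R^2\times\mathbb R^3$ stays within $2\delta_w$ of $\mathcal T_w$ and satisfies $|y(s)-s|\le1$ for all $s$, then $w=1$.*

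*Proof.* Let $R\subset[-1,1]^2$ be a rational polygonal graph consisting of a bouquet of $\mu$ circles and one extra edge whose free end is $0$. Its fundamental group is free on $a_1,\dots,a_\mu$. Choose disjoint closed rational intervals $I_j\subset(0,1)$. Choose rational piecewise affine loops $\gamma_j:I_j\to R$ that spell $r_j$ and equal $0$ exactly at the ends of $I_j$. Put $\Gamma=(R\times\{0\})\cup(\{0\}\times[0,1])\subset\mathbb R^3$ and
$$X_\rho=\begin{cases}\Gamma, & 0\le\rho\le1,\\ \Gamma\cup\bigcup_j\{((\rho-1)\gamma_j(t),t):t\in I_j\}, &1<\rho<2,\\ R\times[0,1], & 2\le\rho\le7.\end{cases}$$

Consider the compact set $X=\{(\rho,z):z\in X_\rho\}$. Its subset $Y=([0,2]\times\Gamma)\cup([2,7]\times R\times[0,1])$ deformation retracts onto a copy of $R$. The rest of $X$ consists of the disjoint embedded squares $(\rho,(\rho-1)\gamma_j(t),t)$ with $(\rho,t)\in[1,2]\times I_j$. The $j$th square meets $Y$ exactly along its boundary, which spells $r_j$. Hence $\pi_1(X)=G$. Fix a rational $\delta_0\in(0,1/2]$ such that the closed $\delta_0$-neighborhood of $X$ retracts onto $X$.

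Given $w$, compute a piecewise affine loop $\gamma_w:\{|y|=1\}\to R\times\{0\}$ that spells $w$. Extend it by $\gamma_w(y)=\gamma_w(y/|y|)$, and compute a rational Lipschitz constant $L_w$ for it on $\{|y|\ge3\}$. Set $\delta_w=\delta_0/(2+2L_w)$ and
$$\mathcal T_w=\{(y,z):\ |y|\le7,\ z\in X_{|y|},\ \text{and } z=\gamma_w(y)\text{ if }|y|>3\}.$$

a) If $w=1$, then $w=\prod_iv_ir_{j_i}^{\pm1}v_i^{-1}$ in the free group. For $\rho\in[1,2]$, let $\lambda_\rho$ be the loop in $X_\rho$ that follows this product. It reads each $v_i^{\pm1}$ in $R\times\{0\}$. It reads each relator by climbing the segment $\{0\}\times[0,1]$, traversing the arc $((\rho-1)\gamma_j(t),t)$ in the appropriate direction, and descending the segment. These loops depend continuously on $\rho$. The loop $\lambda_2$ is homotopic to $\gamma_w$ in $R\times[0,1]$. The loop $\lambda_1$ spells $\prod_iv_iv_i^{-1}$, so it contracts in $\Gamma$. Use these two homotopies for $\rho\in[2,3]$ and $\rho\in[0,1]$, and use $\gamma_w$ for $\rho\ge3$. Placing the loop with parameter $\rho$ on $\{|y|=\rho\}$ defines a section.

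b) On $D^\pm\cap\{|y|\ge3\}$, the map $y\mapsto y/|y|$ takes values in a proper closed arc of $\{|y|=1\}$. By Tietze's theorem, it extends to a map from $D^\pm$ into this arc. Composing with $\gamma_w$ gives a section, since $R\times\{0\}\subset X_\rho$ for all $\rho$.

c) The map $s\mapsto(|y(s)|,z(s))$ takes values in the $\delta_0$-neighborhood of $X$, so its boundary loop is null-homotopic there. For $|s|=5$ we have $4\le|y(s)|\le6$, and therefore
$$|z(s)-\gamma_w(y(s))|\le2\delta_w(1+L_w)=\delta_0 .$$
Move $z(s)$ linearly to $\gamma_w(y(s))$, and then move $y(s)$ linearly to $s$. This deforms the boundary loop to $(5,\gamma_w)$ within the neighborhood. Applying the retraction shows that $w=1$ in $\pi_1(X)$. ∎

For $k>3$ we regard $\mathcal T_w$ as a subset of $\mathbb R^2\times\mathbb R^k$ by appending zeros. Lemma 3 remains valid.

### B. Funnels of Trajectories

The remaining results use the following assumption.

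**Assumption 1** *(Linearly Controllable Equilibrium):* We have $f(0)=0$, the matrix $B=g(0)$ has rank $m<n$, and the pair $(A,B)$ with $A=Df(0)$ is controllable.

Fix any open ball $\mathcal B$ about the origin with rational radius. Let $\mathcal U_0=\mathcal U$ if $\mathcal U$ is compact, and $\mathcal U_0=[-1,1]^m$ otherwise. Choose a stabilizing linear feedback for $(A,B)$ and a quadratic Lyapunov function $V$. Take a sublevel set $\mathcal E\subset\frac12\mathcal B$ of $V$ so small that, on $\mathcal E$:

- the feedback takes values in $\operatorname{int}\mathcal U_0$;
- $\dot V<0$ along (1) away from the origin;
- $g$ has rank $m$, and the brackets $\operatorname{ad}_f^jg_i$ with $j<n$ span $\mathbb R^n$.

Extend the feedback from $\mathcal E$ to a smooth $k_0:\mathbb R^n\to\mathcal U_0$. We first find a region where one coordinate acts as a clock that no input can stop.

**Lemma 4.** *Suppose that $\mathcal U$ is compact or that the first row of $g$ vanishes identically. Then there are rational affine coordinates $(\tau,\xi)\in\mathbb R\times\mathbb R^{n-1}$ such that $Q=\{|\tau|\le3,\ |\xi|\le10\}$ lies in $\mathcal E\setminus\{0\}$ and:*

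*a) $\dot\tau$ has a positive lower bound on $Q\times\mathcal U$;*

*b) $|\dot\xi|\le\dot\tau/100$ on $Q\times\mathcal U_0$;*

*c) a trajectory of $k_0$ that starts in $Q\cap\{\tau=2\}$ never returns to $Q\cap\{\tau\le2\}$.*

*If the first row of $g$ vanishes, the coordinates are shifted and rescaled copies of $x_1,\dots,x_n$.*

*Proof.* If the first row of $g$ vanishes, controllability forces the first row of $A$ to be nonzero. Pick a rational $x^*\in\operatorname{int}\mathcal E$ with $f_1(x^*)\ne0$, and take $\pm x_1$ as the first coordinate.

Otherwise $\mathcal U$ is compact. Controllability and $m<n$ give a vector $v$ with $Av\notin\operatorname{Im}B$. The matrix $[f(sv)/s,\ g(sv)]$ then has rank $m+1$ for small $s>0$. Hence some rational $x^*\in\operatorname{int}\mathcal E$ satisfies $f(x^*)\notin\operatorname{Im}g(x^*)$. Take as first coordinate a rational linear function that is positive on $f(x^*)+g(x^*)\mathcal U$.

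In both cases, a) holds on a small closed ball $\mathcal B_1\subset\mathcal E\setminus\{0\}$ about $x^*$. Center the coordinates at $x^*$. Taking the unit of $\tau$ much smaller than that of $\xi$ gives b).

A trajectory of $k_0$ that starts near $x^*$ needs a definite time to leave $\mathcal B_1$. During this time $\tau$ increases and $V$ drops by a definite amount. If both units are small enough, the trajectory leaves $\mathcal B_1$ with $V<\min_QV$. This proves c). ∎

Inside $Q$ we use $\tau$ as time and write a prime for $d/d\tau$. The next lemma gives a family of trajectories that fills an open set, pinches to a surface at $\tau=0$, and opens again.

**Lemma 5.** *Let $n\ge6$ and $\mathcal D=[-7,7]^2\times[-2,2]^{n-3}$. In the coordinates of Lemma 4, there is a smooth family of trajectories $\xi=\Xi_\tau(y,p)$, for $\tau\in[-2,1]$ and $(y,p)\in\mathcal D$, with smooth inputs in $\operatorname{int}\mathcal U_0$, such that:*

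*a) $\Xi_\tau$ is an embedding of $\mathcal D$ for each $\tau\ne0$;*

*b) $\Xi_0(y,p)$ does not depend on $p$, and is an embedding as a function of $y$;*

*c) $\Xi_{-1}(y,0)=(y,0)$;*

*d) $\Xi_1$ is a rational polynomial map.*

*Proof.* Let $\eta$ be the value of $\xi$ at $\tau=-1$ on the zero-input trajectory through $(\tau,\xi)$. In these coordinates the system reads $\eta'=\widetilde N(\tau,\eta,u)u$ with $\widetilde N$ smooth. Put $N(\tau,y)=\widetilde N(\tau,(y,0),0)$, and let $H$ consist of its last $n-3$ rows.

The drift is now a positive multiple of $\partial_\tau$. Modulo $\partial_\tau$, the bracket $\operatorname{ad}_f^jg_i$ at $\eta=(y,0)$ is therefore a combination of the columns of $N,\partial_\tau N,\dots,\partial_\tau^jN$. It follows that
$$[N,\ \partial_\tau N,\ \dots,\ \partial_\tau^{n-1}N]\ \text{ has full row rank.} \tag{3}$$

Let $M=2n$ and $W(\tau,y)=\int_0^\tau t^MH(t,y)H(t,y)^\top dt$. Below, $c$ and $C$ are positive constants independent of $\tau$, $y$, $p$ and $\epsilon$. For a unit vector $v$, (3) shows that $H(t,y)^\top v$ has a Taylor coefficient at $t=0$ of order less than $n$ and size at least $c$. By equivalence of norms on polynomials of degree less than $n$,
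$$|v^\top Wv|=|\tau|^{M+1}\!\int_0^1t^M\|H(\tau t,y)^\top v\|_2^2\,dt\ \ge\ c|\tau|^{M+1+2(n-1)}$$
for small $|\tau|$. The left side increases with $|\tau|$ on each side of zero. Thus, for all $|\tau|\le2$ and all $v$,
$$|W(\tau,y)v|\ge c|\tau|^{2M-1}|v|. \tag{4}$$

For $|p|\le\epsilon$, apply the input $u=\tau^MH(\tau,y)^\top p$ and take the solution with $\eta(0)=(y,0)$. Both $u$ and $\eta-(y,0)$ have the form $\tau^M\times(\text{smooth matrix})\times p$. Hence $\eta'-N(\tau,y)u$ is $\tau^{2M}$ times a smooth function that vanishes to second order at $p=0$. Integrating gives
$$\eta(\tau)=\big(\,y+\tau^{M+1}a(\tau,y,p),\ \ W(\tau,y)p+\tau^{2M+1}b(\tau,y,p)\,\big),$$
where $a$ and $b$ are smooth and vanish at $p=0$ to first and second order, respectively.

Suppose that two parameter values, differing by $(\Delta y,\Delta p)$, give the same $\eta(\tau)$ for some $\tau\ne0$. For small $\epsilon$, the first block gives $|\Delta y|\le C|\tau|^{M+1}|\Delta p|$. Since $|\partial_yW|\le C|\tau|^{M+1}$, the second block gives
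$$|W\Delta p|\le C\epsilon|\tau|^{M+1}|\Delta y|+C\epsilon|\tau|^{2M+1}(|\Delta p|+|\Delta y|)\le C\epsilon|\tau|^{2M+1}|\Delta p| .$$
For small $\epsilon$, (4) forces $\Delta p=0$, and then $\Delta y=0$. The same estimates for tangent vectors show that the Jacobian is invertible. This proves a), while b) and c) hold by construction.

To obtain d), add $\beta(\tau)N(\tau,y)^\top q$ to the input, where $\beta\ge0$ is a nonzero bump function supported in $(1/2,1)$. At $p=q=0$, the derivative of $\eta(1)$ in $q$ is $\int\beta NN^\top d\tau$, which is invertible by (3). It stays invertible for $|p|\le\epsilon$ once $\epsilon$ is small. Fix such a rational $\epsilon$, small enough that the inputs lie in $\operatorname{int}\mathcal U_0$.

By the implicit function theorem, any smooth map sufficiently $C^1$-close to $(y,p)\mapsto\xi(1)$ is attained exactly with a $C^1$-small function $q(y,p)$. Choose a rational polynomial map. The family is unchanged for $\tau\le1/2$. For $\tau\in[1/2,1]$, it is a $C^1$-small perturbation of a compact family of embeddings, so a) persists. Finally, rescale $p$. ∎

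By Lemma 4b and Lemma 5b,c, the family satisfies
$$|\Xi_\tau(y,p)-(y,0)|\le3/100. \tag{5}$$

### C. Main Result

**Theorem 1.** *Let Assumption 1 hold with $n\ge6$. Suppose that $\mathcal U$ is compact, or that $\mathcal U=\mathbb R^m$ and the first three rows of $g$ vanish identically. Then there are a box $\mathcal I$, a square $\mathcal I_0\subset\operatorname{int}\mathcal I$, and an algorithm that turns each word $w$ into a rational polynomial $\psi_w$ with $\{\psi_w\ge-1\}\subset\mathcal B$, such that:*

*1) If $w=1$, there is a rational polynomial OD-CBF with compact $\mathcal C$ and $\mathcal I\subseteq\mathcal C\subset\{\psi_w>1\}$.*

*2) If $w\ne1$, there is no safe family from $\mathcal I_0$ in $\{\psi_w\ge-1\}$.*

*3) For every $w$, there are two rational polynomial OD-CBFs whose compact safe sets lie in $\{\psi_w>1\}$ and together cover $\mathcal I$.*

*In particular, Problem 1 is undecidable for this system and this box.*

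*Proof.* We measure distances in the coordinates $(\tau,\xi)$. The coordinates, the map $\Xi_1$ and the box are finitely many rational data, independent of $w$, which are built into the algorithm.

*The initial set.* Let $\mathcal I_0=\{-1\}\times[-5,5]^2\times\{0\}$. By Lemma 5a,c, the points $(\tau,\Xi_\tau(y,p))$ with $\tau<0$ fill a neighborhood of $\{-1\}\times[-6,6]^2\times\{0\}$. For a small rational $\kappa\in(0,1/2)$, this neighborhood contains
$$\mathcal I=[-1-\kappa,-1+\kappa]\times[-6,6]^2\times[-\kappa,\kappa]^{n-3}.$$

*The constraint.* Define an open window and a compact subset of it by
$$\mathcal W=\Xi_1\{(y,p)\in\operatorname{int}\mathcal D:\ \operatorname{dist}((y,p),\mathcal T_w)<\delta_w\},$$
$$\mathcal W'=\Xi_1\{(y,p):\ |y|\le13/2,\ \operatorname{dist}((y,p),\mathcal T_w)\le\delta_w/2\}.$$
The obstacle consists of a wall and a gate:
$$\mathcal O_w=\{-2\le\tau\le1,\ |\xi|=9\}\ \cup\ \{\tau=1,\ |\xi|\le9,\ \xi\notin\mathcal W\}.$$
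All these sets are semialgebraic. We can therefore compute a rational $d_w\in(0,1/2]$ such that $\mathcal W'$ has distance at least $2d_w$ from the complement of $\mathcal W$. By (P), some rational polynomial satisfies
$$\psi_w>1\ \text{ on }\{x\in\tfrac12\overline{\mathcal B}:\operatorname{dist}(x,\mathcal O_w)\ge d_w\},\qquad \psi_w<-1\ \text{ on }\mathcal O_w\cup(\mathbb R^n\setminus\mathcal B). \tag{6}$$
Condition (6) is decidable, so the algorithm finds $\psi_w$ by enumeration.

*Proof of 2).* Suppose that a safe family exists. Its trajectories avoid the wall. By Lemma 4a, each one stays in $Q$ until it crosses $\{\tau=1\}$, which happens in finite time. Since $\tau$ is strictly increasing through the crossing, the crossing point depends continuously on the initial point $s\in[-5,5]^2$. It avoids the gate, so it equals $\Xi_1(y(s),p(s))$ for a continuous map $(y,p)$ that stays within $\delta_w$ of $\mathcal T_w$.

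The coordinates $\xi_1,\xi_2$ change by at most $2/100$ on the way. For compact $\mathcal U$, this is Lemma 4b. For $\mathcal U=\mathbb R^m$, the same bound applies because $\dot\tau,\dot\xi_1,\dot\xi_2$ do not depend on $u$. With (5), we get $|y(s)-s|\le1/20$. Lemma 3c now gives $w=1$.

*Proof of 1).* Take a section from Lemma 3a and a smooth approximation $\sigma$ of it within $\delta_w/4$. By Lemma 5a,b, the map
$$(\tau,y)\mapsto(\tau,\Xi_\tau(y,\sigma(y)))$$
embeds $[0,1]\times[-7,7]^2$, however steep $\sigma$ may be. The inputs of these trajectories thus form a smooth function of the state on a compact embedded set. Extend it to a smooth controller $k_+:\mathbb R^n\to\mathcal U_0$.

For $\ell\in(0,1/2)$, the map $(\tau,y,p)\mapsto(\tau,\Xi_\tau(y,p))$ embeds $[-2,-\ell]\times\mathcal D$. Its inputs likewise extend to a smooth $k_-:\mathbb R^n\to\mathcal U_0$. A partition of unity gives a smooth $k:\mathbb R^n\to\mathcal U_0$ with
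$$k=\begin{cases}k_- &\text{on }\{-2\le\tau\le-\ell,\ |\xi|\le9\},\\ k_+&\text{on }\{0\le\tau\le1,\ |\xi|\le9\},\\ k_0&\text{outside the interior of }Q\cap\{\tau\le2\}.\end{cases}$$

A closed-loop trajectory from $\mathcal I$ follows some $\Xi_\tau(y,p)$, with $|y|\le6.03$, until $\tau=-\ell$. By Lemma 4b, it reaches $\tau=0$ within $\ell/50$ of $\Xi_0(y,p)=\Xi_0(y,\sigma(y))$. The controller $k_+$ does not depend on $\ell$. For small $\ell$, continuous dependence therefore shows that all these trajectories cross $\{\tau=1\}$ inside $\mathcal W'$.

Up to $\tau=2$ they satisfy $|\xi|\le7$, so they stay away from the wall. They also stay at distance at least $d_w$ from the gate: when $|\tau-1|<d_w$, the value of $\xi$ is within $d_w/100$ of the crossing point. After $\tau=2$, they follow $k_0$ to the origin inside $\mathcal E$. By Lemma 4c, they do not return to $Q\cap\{\tau\le2\}$, which contains the 1-neighborhood of $\mathcal O_w$. By (6), Lemma 2 applies with $\Omega=\{\psi_w>1\}$.

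*Proof of 3).* Repeat the proof of 1) for each of the halves $\mathcal I\cap\{\pm\xi_2\ge0\}$. By (5), the parameters $y$ that occur lie in $D^\pm$. We may therefore use the sections from Lemma 3b, extended continuously to $[-7,7]^2$ with values in $[-1,1]^3$.

By 1), 2) and Lemma 1, Problem 1 has a positive answer for $\psi_w$ exactly when $w=1$. ∎

**Remark 1.** The answer is the same for every constraint function within $1$ of $\psi_w$ and every initial set between $\mathcal I_0$ and $\mathcal I$. It is also the same for standard CBFs and for any notion of barrier that includes polynomial CBFs and yields a safe family. In contrast, a controller that chooses once between the two barriers in 3), as in the union-based approach of [24], succeeds on every instance.

**Remark 2.** Let $\mathcal U=\mathbb R^m$, and let $\mathcal S\supseteq\mathcal I$ be compact. If $L_g\psi\ne0$ on $\{\psi=0\}$, then $\psi$ itself solves Problem 1 by (2). With unbounded inputs, undecidability therefore comes from the vanishing of the relative degree on the boundary.

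The theorem also limits obstruction tests, controllers and polynomial searches.

**Corollary 1.** *Under the hypotheses of Theorem 1:*

*1) An algorithm that never wrongly reports that no barrier exists must fail to report it for some $\psi_w$ with $w\ne1$.*

*2) There is no computable $b$ such that every positive instance $\psi$ admits a controller $k$ that keeps $\mathcal I$ in $\mathcal S$ and satisfies $\sup|k|+\operatorname{Lip}(k)\le b(\psi)$ on $\mathcal S$.*

*3) If $f,g$ are rational polynomials and $\mathcal U$ is semialgebraic, then no computable function of $\psi_w$ bounds the least degree of a polynomial solution over all $w=1$. The two barriers in Theorem 1 can nevertheless be computed from $w$.*

*Proof.* 1) The words equal to $1$ can be enumerated. An algorithm that detected all the others would solve the word problem.

2) Suppose that $b$ exists, and let $w=1$. Apply Grönwall's inequality, with $\tau$ as time, to the map $s\mapsto(y(s),p(s))$ constructed in the proof of Theorem 1. Its Lipschitz constant is at most $\exp(C(1+b(\psi_w)))$, with $C$ independent of $w$. Interpolate the map on a sufficiently fine grid and round its values. The result is a piecewise affine map that satisfies the hypothesis of Lemma 3c and belongs to a finite list computable from $w$. That hypothesis is decidable for each map on the list, and no map satisfies it if $w\ne1$. This solves the word problem.

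3) By (2), the existence of a solution of a given degree is a first-order sentence. A computable degree bound would thus solve the word problem. The two barriers can be found by enumerating pairs of rational polynomials and checking each pair. ∎

## IV. Variants of the Synthesis Problem

We now show that restricting to higher-order constraints, or demanding robustness to disturbances, need not restore decidability.

### A. Higher-Order Constraints

We begin with unbounded inputs and constraints of relative degree at least two, the setting of the higher-order constructions in [3].

**Proposition 1.** *Let (1) satisfy the hypotheses of Theorem 1 with $\mathcal U=\mathbb R^m$, and append the integrator $\dot u=v$, $v\in\mathbb R^m$. Then statements 1)–3) hold for the extended system, with initial sets $\mathcal I\times[-1,1]^m$ and $\mathcal I_0\times\{0\}$. The constraints are the same functions $\psi_w(x)$, whose first derivatives do not involve $v$.*

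*Proof.* A safe family for the extended system projects to one for (1), which gives 2).

For 1) and 3), take a controller $k$ from the proof of Theorem 1. Choose $v$ so that $e=u-k(x)$ obeys $\dot e=-\lambda e$. The origin of this cascade is asymptotically stable. Choose a small sublevel set $\mathcal E'$ of $V$ that lies in $\{\psi_w>1\}\setminus Q$. Let $T$ be a time by which all the nominal trajectories are in its interior.

Since $\int_0^\infty|e|\,dt=O(1/\lambda)$, the perturbed trajectories converge to the nominal ones uniformly on $[0,T]$ as $\lambda\to\infty$. For large $\lambda$, the error after time $T$ is too small to push them out of $\mathcal E'$, and they converge to the origin. Lemma 2 applies. ∎

With bounded inputs, position constraints on a point mass are already enough.

**Proposition 2.** *For $\ddot q=u$ with $q\in\mathbb R^6$ and $\mathcal U=[-1,1]^6$, statements 1)–3) of Theorem 1 hold with polynomials $\psi_w$ that depend only on $q$.*

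*Proof.* Take $k_0=-2q-3\dot q$ near the origin. In Lemma 4, center the coordinates at $q=-ce_1$, $\dot q=ce_1$, with $c>0$ small and rational. Trajectories of $k_0$ that start near this point have $\dot q_1=\alpha e^{-t}+\beta e^{-2t}$ with $\alpha$ near $c$ and $\beta$ near $0$. Hence $\tau$ increases along them for all time. The position coordinates are $\tau,\xi_1,\dots,\xi_5$.

Keep the family of Lemma 5 for $\tau\le0$. Here it satisfies $\Xi_0(y,p)=(y,0)$. For $\tau\in[0,1]$, use instead the trajectories
$$(\xi_1,\dots,\xi_5)=(y,\epsilon\tau^2z),\qquad |z|\le2,$$
along which $\dot\tau$ is constant. They come from constant inputs, which lie in $\operatorname{int}\mathcal U$ for a small rational $\epsilon$. Setting $z=\sigma(y)$ gives an embedded family, because $y$ is conserved.

Define the windows and the gate in position space, using $(y,z)\mapsto(y,\epsilon z)$ in place of $\Xi_1$. No wall is needed, since Lemma 4b keeps all trajectories from $\mathcal I$ in $Q$ up to $\tau=2$. Under the controller $k$, they never return to the gate, because $\tau$ keeps increasing. Choose $\psi_w$ by (6) in position space. The rest of the proof of Theorem 1 is unchanged. ∎

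### B. Persistent Disturbances

With at least three unbounded inputs, we can also reject disturbances of a fixed size and lower the dimension to five.

**Proposition 3.** *Let Assumption 1 hold with $\mathcal U=\mathbb R^m$ and $3\le m\le n-2$. Suppose that the first $n-m$ rows of $g$ vanish identically. Then the conclusions of Theorem 1 hold, with $\mathcal I_0$ a segment. Moreover, there is $\bar d>0$, independent of $w$, with the following property. If $w=1$, a smooth controller keeps all trajectories of $\dot x=f+gu+d$ from $\mathcal I$ in $\{\psi_w>1\}$ whenever $|d(t)|\le\bar d$.*

*Proof.* Lemma 4 and the invariance of $\mathcal E$ rest on strict inequalities on compact sets. They survive disturbances up to some $\bar d>0$, with $1/50$ in place of $1/100$.

Let $\zeta\in\mathbb R^m$ be the actuated part of $\xi$, and put $y=(5\tau,\xi_1)$. Both components of $y$ are unactuated. Define
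$$\mathcal I=\{|\tau+\tfrac74|\le\tfrac14,\ |\xi_1|\le6,\ |\xi_i|\le1\text{ for }i\ge2\},$$
$$\mathcal I_0=\{\tau=-\tfrac74,\ |\xi_1|\le5,\ \xi_i=0\text{ for }i\ge2\}.$$
Keep the wall, and replace the gate by
$$\{|\tau|\le1,\ |\xi|\le9,\ \operatorname{dist}((y,\zeta),\mathcal T_w)\ge\delta_w\}.$$
Choose $\psi_w$ by (6) with $d_w=\delta_w/10$.

Given a safe family and $s\in[-5,5]^2$, follow the trajectory that starts at $\xi_1=s_2$ until $5\tau=s_1$, and record $(y,\zeta)$. This map satisfies the hypothesis of Lemma 3c, which proves 2).

Given a section, choose a smooth $\sigma(y)$ within $\delta_w/4$ of it on $\{|y|\le7\}$, with $|\sigma|\le2$ everywhere and $\sigma=0$ for $\tau\ge3/2$. The lower block of $g$ is invertible on $Q$. Hence a smooth controller imposes $\dot\zeta=-\lambda(\zeta-\sigma(y))$, up to the disturbance.

On $Q$, the velocity $\dot y$ is bounded independently of $\lambda$. Therefore $|\zeta-\sigma(y)|\le3e^{-\lambda t}+C_w/\lambda$, with $C_w$ independent of $\lambda$. Reaching $\tau=-7/5$ takes a time that is bounded below. For large $\lambda$, we thus have $|\xi|\le7$ up to $\tau=3/2$, and $(y,\zeta)$ is within $\delta_w/2$ of $\mathcal T_w$ when $|\tau|\le7/5$. This gives the clearance $d_w$.

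Interpolate convexly to $k_0$ on $3/2\le\tau\le2$. There the high-gain term only decreases $|\zeta|$, so the trajectories stay away from the wall. Lemma 4c completes the disturbance claim. Lemma 2, applied with $d=0$, gives 1). Using the sections over $D^\pm$ for the halves $\mathcal I\cap\{\pm\xi_1\ge0\}$ gives 3). ∎

## V. Application to Orbit Keeping

Consider the three-dimensional counterpart of the satellite in [3]. In a frame that rotates with constant angular velocity $\Omega\ne0$, its position $q\in\mathbb R^3$ obeys
$$\ddot q=-\frac{\mu_0\,q}{\|q\|_2^3}-2\Omega\times\dot q-\Omega\times(\Omega\times q)+u,$$
where $\mu_0$ is the gravitational parameter. A point $q^*\perp\Omega$ with $\|q^*\|_2^3=\mu_0/\|\Omega\|_2^2$ is an equilibrium, corresponding to a circular orbit. The linearization there is controllable because all three accelerations are actuated. We have $n=6$ and $m=3$, and the position coordinates are unactuated.

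Move the origin to this equilibrium. Our constraints confine the state to $\mathcal B$, so the singularity at $q=0$ plays no role. Theorem 1 applies with bounded or unbounded thrust, and Proposition 3 applies with unbounded thrust. Hence no algorithm decides which polynomial constraints on position and velocity admit a barrier covering the fixed initial box, even within an arbitrarily small neighborhood of the orbit.

## VI. Conclusion

We proved that the existence of an OD-CBF is undecidable for each system covered by Theorem 1, even when the constraint comes with a margin and two valid barriers are known to cover the initial box. For these systems, no synthesis procedure can always terminate with the correct answer, and no algorithmic collection of obstructions can be complete. Complete methods must restrict the constraints, give up part of the initial set, or allow switching between barriers.

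The results have limits. They are worst-case statements about nonconvex constraints of unrestricted degree. The initial box is small and depends on the system, and the geometric margin $d_w$ shrinks with $w$, although it is computable. Rejection of a fixed disturbance is proved only under the hypotheses of Proposition 3. We do not treat systems with four or fewer states, which include the planar satellite of [3]. The smallest dimension in which synthesis is undecidable with a margin remains open.
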